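# Generically Exact Matrix Sum-of-Squares Relaxations for Robust Semi-Definite Programs via a Lift of the Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherer and Hol proved that, under an Archimedean constraint qualification, the matrix sum-of-squares relaxations of a robust semi-definite program converge to its optimal value. We show that convergence is finite for generic data once the uncertainty set is suitably parameterized. Every compact semi-algebraic set, however singular, is the projection of a compact algebraic set of the same dimension with the following property. For a robust linear matrix inequality of any size in $n$ design variables, the relaxations on this lift are exact at a finite order, provided that the cost is generic, the constant term is perturbed by a generic polynomial matrix of degree $d\ge n$, and the program is not unbounded below. The lift depends only on the uncertainty set, which is neither perturbed nor required to be regular. With perturbations of higher degree, the result extends to unbounded uncertainty sets. Auxiliary variables cannot be avoided: we exhibit a compact set for which no polynomial matrix inequality description in the original variables gives generic finite convergence.

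## 1. Introduction

Many questions of robust stability and performance lead to a linear matrix inequality (LMI) that has to hold for all values of an uncertain parameter. Sum-of-squares (SOS) relaxations, as developed for polynomial optimization in [15] on the basis of Putinar's theorem [20], replace such a problem by a sequence of ordinary LMI problems. This paper asks whether some member of such a sequence already has the correct value.

We consider the robust semi-definite program

$$
v_{\rm opt}(F,c):=\inf\{c^Ty:\ F(x,y)\succ0\ \text{ for all } x\in\mathcal G\},\qquad F(x,y)=F_0(x)+\sum_{i=1}^n y_iF_i(x). \tag{1}
$$

The $F_i$ are symmetric $p\times p$ polynomial matrices in $x\in\mathbb R^m$, and $\mathcal G$ is a nonempty semi-algebraic set. The main case is

$$
\mathcal G=\{x\in\mathbb R^m:\ G(x)\preccurlyeq0\} \tag{2}
$$

with a symmetric polynomial matrix $G$. Scherer and Hol [24] relax (1) by requiring an identity that can be written as

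$$
F(x,y)-\epsilon I=T(x)^TT(x)-\sum_iU_i(x)^TG(x)U_i(x),\qquad \epsilon>0, \tag{3}
$$

with polynomial matrices $T,U_i$ of degree at most $k$. Their constraint qualification demands that $r^2-\|x\|^2$ have the form of the right-hand side of (3), with $p=1$, for some $r$. Under this hypothesis, their main result [24, Theorem 1] shows that the relaxation values tend to $v_{\rm opt}$ as $k\to\infty$.

Later work has sharpened this statement in two ways. The first concerns speed. Degree bounds for matrix certificates appear in [9, 11], and the worst-case rate for scalar problems is determined in [1].

The second concerns finite convergence. Building on [17, 21], Nie [19] proved it for scalar polynomial programs under the standard optimality conditions, and hence for generic objectives and constraints. Huang and Nie [13] extended this to a scalar objective on a set (2). Generalized moment problems are treated in [14], the order of exactness is estimated in [12], and an a posteriori test for (1) is given in [8].

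The optimality conditions in these convergence theorems include nondegeneracy of the constraints at the minimizers. In robust optimization, however, $\mathcal G$ is part of the model. It may have cusps or conical points, and such a point can be the worst case for an open set of data. Relaxations that adjoin critical point equations [18], possibly after resolving singularities [16], depend on the objective. In (1) these equations would involve $y$, and the relaxations would no longer be LMI problems.

Our main goal is to obtain generic finite convergence for (1), for all $p$ and $n$, without any regularity assumption on $\mathcal G$. We construct a single lift of $\mathcal G$, independent of $F$ and $c$, and apply the Scherer–Hol relaxations there. For compact $\mathcal G$, genericity refers to the cost $c$ and to a perturbation of $F_0$ of degree $d\ge n$, and programs that are unbounded below are excluded. To our knowledge the result is new even for $p=n=1$. It is qualitative: we bound neither the order of exactness nor the complexity of the lift.

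Section 2 states the results. In Section 3 we construct the lift and prove a representation theorem for polynomial matrices that are only positive semi-definite on $\mathcal G$. Section 4 shows that this theorem applies to generic optimal solutions. Unbounded sets are treated in Section 5, and Section 6 contains the example for which a lift is indispensable.

## 2. Construction of generically exact relaxations

### 2.1. Sums of squares on a lift

Let $\mathcal G$ be compact. A *lift* of $\mathcal G$ is a real algebraic set $\mathcal Y\subset\mathbb R^M$ that lies on a sphere around the origin and whose projection onto the first $m$ coordinates is $\mathcal G$. These coordinates are again called $x$. Let $\mathbb R[\mathcal Y]$ be the ring of polynomial functions on $\mathcal Y$. A symmetric matrix over this ring is *SOS on $\mathcal Y$* if it equals $T^TT$ for some rectangular matrix $T$ over $\mathbb R[\mathcal Y]$. The relaxation of order $k$ has the value

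$$
u_k(F,c):=\inf\{c^Ty:\ \epsilon>0,\ \ F(x,y)-\epsilon I=T^TT\text{ on }\mathcal Y,\ \ \deg T\le k\}. \tag{4}
$$

Let the vector $b$ list a basis of the functions of degree at most $k$ on $\mathcal Y$. The constraint in (4) then reads $F-\epsilon I=(b\otimes I_p)^TZ(b\otimes I_p)$ with $Z\succcurlyeq0$. Hence (4) is an LMI problem with one matrix block, of order $p\cdot O(k^{\dim\mathcal Y})$, where the implied constant depends on $\mathcal Y$.

Let $\varphi_1,\dots,\varphi_l$ generate the vanishing ideal of $\mathcal Y$, with the equation of the sphere among them. Up to the numbering of the orders, (4) is the relaxation (3) for the constraint matrix $\operatorname{diag}(\varphi_1,-\varphi_1,\dots,\varphi_l,-\varphi_l)$. This matrix satisfies the constraint qualification, so [24, Theorem 2] gives the following fact.

**Lemma 1 (Scherer and Hol).** *If a symmetric polynomial matrix $H$ is positive definite on $\mathcal Y$, then $H-\epsilon I$ is SOS on $\mathcal Y$ for some $\epsilon>0$.*

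Consequently $u_k\ge v_{\rm opt}$ and $u_k\to v_{\rm opt}$ for every lift and all data. We shall also use a standard form of Finsler's lemma.

**Lemma 2.** *Let $A,B$ be continuous symmetric-valued functions on a compact set. Suppose that, at every point, $A\succcurlyeq0$ and $B$ is positive definite on $\ker A$. Then $\lambda A+B\succ0$ everywhere for all large $\lambda$.*

*Proof.* The open sets $\{(\xi,v):\ v^T(\lambda A(\xi)+B(\xi))v>0\}$ increase with $\lambda$ and cover the product of the compact set with the unit sphere. ∎

### 2.2. The main result

Let $\mathcal V_d$ be the space of symmetric $p\times p$ polynomial matrices in $x$ of degree at most $d$.

**Theorem 1.** *Every nonempty compact semi-algebraic set $\mathcal G$ has a lift $\mathcal Y$ with $\dim\mathcal Y=\dim\mathcal G$ and with the following property. For all $p,n\ge1$, every $F$ as in (1) and every $d\ge n$, there is a proper algebraic subset $\mathcal N\subset\mathcal V_d\times\mathbb R^n$ such that*

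$$
u_k(F+E,c)=v_{\rm opt}(F+E,c)\quad\text{for all sufficiently large }k
$$

*whenever $(E,c)\notin\mathcal N$ and $v_{\rm opt}(F+E,c)>-\infty$. If this value is finite, it equals $c^Ty^*$ for some $y^*$ for which $F(\cdot,y^*)+E$ is SOS on $\mathcal Y$.*

Neither $\mathcal G$ nor $F_1,\dots,F_n$ is perturbed. The degree of $F$ is arbitrary, and $E$ may be as small as desired.

*Remark 1.* Take $n=d=1$ and $F=H+yI$, and choose $c>0$ for which the corresponding section of $\mathcal N$ is proper. We obtain the following statement for every symmetric polynomial matrix $H$. For generic affine $E$, the matrix $H+E-\lambda^*I$ is SOS on $\mathcal Y$, where $\lambda^*$ is the least eigenvalue of $H+E$ on $\mathcal G$. For $p=1$ this is generic finite convergence for polynomial optimization on an arbitrary compact semi-algebraic set.

*Remark 2.* For fixed $k$, the data $(F,c)$ with $\deg_xF\le d$ and $u_k=v_{\rm opt}$ form a semi-algebraic set. By Theorem 1 and Fubini's theorem, almost all data with $\deg_xF\le d$ and $v_{\rm opt}>-\infty$ have an exact relaxation if $d\ge n$. A semi-algebraic set differs from its interior by a null set. For almost all such data, one order is therefore exact on a whole neighborhood.

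Boundedness of $\mathcal G$, which the constraint qualification of [24] implies, can be dropped as well. Put

$$
\hat x=\begin{pmatrix}1\\x\end{pmatrix},\qquad \iota(x)=\frac{\hat x\hat x^T}{\|\hat x\|^2},\qquad \mathcal G'=\operatorname{cl}\iota(\mathcal G).
$$

The set $\mathcal G'$ is compact and semi-algebraic. Every monomial of degree at most $2d$ is a product of $d$ entries of $\hat x\hat x^T$. If $\deg_xF\le2d$, we can thus write

$$
F(x,y)=\|\hat x\|^{2d}F'(\iota(x),y) \tag{5}
$$

with $F'$ affine in $y$ and of degree at most $d$ in its first argument. By continuity, $F$ determines $F'$ on $\mathcal G'$. Define $u_k'(F,c):=u_k(F',c)$, using the lift of $\mathcal G'$ from Theorem 1. This is again an upper bound on $v_{\rm opt}(F,c)$.

**Corollary 1.** *Let $\mathcal G$ be any nonempty semi-algebraic set, let $d\ge n$ and let $\deg_xF\le2d$. For all $(E,c)$ outside a proper algebraic subset of $\mathcal V_{2d}\times\mathbb R^n$ with $v_{\rm opt}(F+E,c)>-\infty$, we have $u_k'(F+E,c)=v_{\rm opt}(F+E,c)$ for all sufficiently large $k$.*

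### 2.3. Relaxations in the original variables

One might hope to achieve the same effect without new variables, by adding redundant inequalities or products of constraints to $G$. This is impossible in general.

**Theorem 2.** *There is a compact set $\mathcal G_*\subset\mathbb R^{28}$ of the form (2) with the following property. Let $G$ be any symmetric polynomial matrix that describes $\mathcal G_*$, and let $d\ge1$. Then there is a nonempty open set of polynomials $f$ of degree at most $d$ such that, for $F(x,y)=y+f(x)$ and every $c>0$, no relaxation (3) of finite order is exact.*

## 3. Matrix non-negativity on the lift

Throughout Sections 3 and 4, $\mathcal G$ is nonempty, compact and semi-algebraic.

### 3.1. Construction of the lift

We first divide $\mathcal G$ into smooth strata. The following lemma is proved in Appendix A. Property (S3) is akin to Hironaka's normal pseudo-flatness [10].

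**Lemma 3.** *There are real algebraic sets $\mathbb R^m=V_m\supset\dots\supset V_0\supset V_{-1}=\emptyset$, and polynomial vectors $h_j$ whose entries generate the vanishing ideal of $V_j$, such that the following holds at every point $a$ of $\mathcal G_j:=\mathcal G\cap(V_j\setminus V_{j-1})$.*

- *(S1) Near $a$, the set $V_j$ is an analytic manifold of dimension $j$, and $\operatorname{rank}Dh_j(a)=m-j$.*
- *(S2) $\mathcal G$ contains a neighborhood of $a$ in $V_j$.*
- *(S3) Let $N_a$ be the set of limits of $h_j(x_\nu)/\|h_j(x_\nu)\|$ along sequences $x_\nu\to a$ in $\mathcal G\setminus V_j$. Every element of $N_a$ is obtained along such a sequence with $\|x_\nu-a\|=O(\|h_j(x_\nu)\|)$.*

The lift introduces polar coordinates around each $V_j$. Put $w_j(x)=h_j(x)/\|h_j(x)\|$ for $x\notin V_j$, and $w_j(x)=0$ for $x\in V_j$. The set

$$
\tilde{\mathcal G}:=\operatorname{cl}\{(x,w_0(x),\dots,w_m(x)):\ x\in\mathcal G\}
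$$

is compact and semi-algebraic. It has the dimension of $\mathcal G$ and projects onto $\mathcal G$. By continuity, $h_j^Tw_j=\|h_j\|$ on $\tilde{\mathcal G}$.

By the finiteness theorem [2, Theorem 2.7.2], $\tilde{\mathcal G}$ is a finite union of sets $\{g_{l1}\ge0,\dots,g_{lr}\ge0\}$ with polynomials $g_{li}(x,w)$. Consider

$$
\bigcup_l\ \{(x,w,s,t):\ t_i^2=g_{li}(x,w)\text{ for all }i,\quad s_j^2=h_j(x)^Tw_j\text{ for all }j\}.
$$

This is a compact algebraic set that maps onto $\tilde{\mathcal G}$ with finite fibers. Adjoin one more coordinate $t_0$ with $t_0^2=\varrho^2-\|(x,w,s,t)\|^2$, where $\varrho$ is large, and call the result $\mathcal Y$. It is a lift with $\dim\mathcal Y=\dim\mathcal G$, and it is fixed from now on.

We need two of its properties, both immediate from the definition of $\tilde{\mathcal G}$. On $\mathcal Y$ we have

$$
s_j^2=h_j^Tw_j,\qquad h_j=s_j^2w_j,\qquad s_j^2(1-\|w_j\|^2)=0. \tag{6}
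$$

Moreover,

$$
w_j\in N_a\cup\{0\}\quad\text{at all points of $\mathcal Y$ with }x=a\in\mathcal G_j. \tag{7}
$$

### 3.2. Nondegenerate contact points

For $a\in\mathcal G_j$, fix $m-j$ entries of $h_j$ with independent gradients at $a$, and collect them in a vector $\zeta$. If $\omega$ is a vector of the same length as $h_j$, we write $\omega'$ for the corresponding subvector. Fix also a vector $z$ of $j$ linear forms in $x-a$ such that $(z,\zeta)$ are local analytic coordinates centered at $a$. By (S1), $V_j=\{\zeta=0\}$ near $a$. Hence $\|h_j\|=O(\|\zeta\|)$ near $a$, and so

$$
\omega'\ne0\quad\text{for all }\omega\in N_a. \tag{8}
$$

Let the symmetric polynomial matrix $H(x)$ be positive semi-definite on $\mathcal G$. We call $a\in\mathcal G$ a *contact point* if $\kappa:=\dim\ker H(a)\ge1$. After a constant orthogonal congruence,

$$
H=\begin{pmatrix}H_{11}&H_{12}\\H_{12}^T&H_{22}\end{pmatrix},\qquad H_{11}(a)\succ0,\quad H_{12}(a)=0,\quad H_{22}(a)=0, \tag{9}
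$$

where $H_{22}$ has size $\kappa$ and $H_{11}$ may be void. The Schur complement

$$
R:=H_{22}-H_{12}^TH_{11}^{-1}H_{12}
$$

is analytic near $a$ and positive semi-definite on $\mathcal G$ near $a$. We regard it as a function of $(z,\zeta)$. Then $R(0)=0$, and (S2) gives $D_zR(0)=0$.

A contact point $a\in\mathcal G_j$ is *nondegenerate* if

- (N1) either $j=0$, or $\kappa=1$ and $D_z^2R(0)\succ0$;
- (N2) $D_\zeta R(0)[\omega']\succ0$ for all $\omega\in N_a$.

These conditions play the roles of second order sufficiency and strict complementarity. They do not refer to any inequalities that describe $\mathcal G$.

**Theorem 3.** *Let $H(x)$ be a symmetric polynomial matrix that is positive semi-definite on $\mathcal G$. If it has only finitely many contact points and all of them are nondegenerate, then $H$ is SOS on $\mathcal Y$.*

### 3.3. From local to global certificates

On $\mathcal Y$, the matrix $H$ is singular along entire fibers. We therefore need a local-global principle that allows infinite zero sets. Scalar results of this kind are obtained in [4]. Our proof subtracts a damped local certificate and applies Lemma 1 to a Gram matrix of the remainder. The same pattern is used in [12] for a scalar polynomial with finitely many minimizers; see also [9].

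**Lemma 4.** *Let $f$ be a vector over $\mathbb R[\mathcal Y]$, and let $J$ be the ideal generated by its entries. Let $H$ be a symmetric $p\times p$ matrix over $\mathbb R[\mathcal Y]$ that is positive definite wherever $f\ne0$. Suppose that*

$$
H\equiv H_0+\gamma\|f\|^2I\pmod{J^3}
$$

*entrywise, where $\gamma>0$ and $H_0$ is SOS on $\mathcal Y$. Then $H$ is SOS on $\mathcal Y$.*

*Proof.* Every element of $J^3$ is a sum of products $f_\alpha f_\beta$ with coefficients in $J$. Hence every symmetric matrix $\Delta\equiv\gamma\|f\|^2I\pmod{J^3}$ can be written, after symmetrizing the coefficients, as

$$
\Delta=(f\otimes I_p)^TL(f\otimes I_p),\qquad L=L^T\equiv\gamma I\pmod J. \tag{10}
$$

Apply this to $H-H_0$. The matrix $L$ is positive definite on an open neighborhood $\mathcal U$ of $\{f=0\}$ in $\mathcal Y$. Thus $H-H_0\succ0$ on $\mathcal U\setminus\{f=0\}$.

Choose $\eta>0$ with $\eta\|f\|^4\le1$ on $\mathcal Y$, and set

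$$
\phi=(1-\eta\|f\|^4)^N,\qquad \Delta=H-\phi^2H_0.
$$

Then $\Delta\succcurlyeq H-H_0$ on $\mathcal Y$. On the compact set $\mathcal Y\setminus\mathcal U$ we have $H\succ0$, and $\phi\to0$ uniformly as $N\to\infty$. For large $N$, it follows that $\Delta\succ0$ wherever $f\ne0$. Since $\phi\equiv1\pmod{J^4}$, this $\Delta$ also has a representation (10), with a new matrix $L$.

The matrix $P=(\|f\|^2I-ff^T)\otimes I_p$ is positive semi-definite and satisfies $P(f\otimes I_p)=0$. Where $f=0$, we have $L=\gamma I$. Elsewhere $\ker P$ is the range of $f\otimes I_p$, and $L$ is positive definite on this range because $\Delta\succ0$. By Lemma 2, $L+\lambda P\succ0$ on $\mathcal Y$ for some $\lambda$. By Lemma 1 this matrix is SOS on $\mathcal Y$, and hence so is

$$
H=\phi^2H_0+(f\otimes I_p)^T(L+\lambda P)(f\otimes I_p).\qquad∎
$$

### 3.4. Completion of the proof of Theorem 3

If there are no contact points, Lemma 1 applies. Otherwise let $a\in\mathcal G_j$ be one, and let $\mathfrak m_a\subset\mathbb R[\mathcal Y]$ be the ideal generated by the entries of $x-a$. We claim that, for every sufficiently small $\gamma>0$, there is a matrix $H_a$ that is SOS on $\mathcal Y$ and satisfies

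$$
H\equiv H_a+\gamma\|x-a\|^2I\pmod{\mathfrak m_a^3}. \tag{11}
$$

We may assume (9). Put $A=H_{11}-\gamma\|x-a\|^2I$, and let $T$ be the second order Taylor polynomial at $a$ of $A^{-1/2}\begin{pmatrix}A&H_{12}\end{pmatrix}$. Since $H_{12}(a)=0$,

$$
H-\gamma\|x-a\|^2I=T^TT+\operatorname{diag}\big(0,\ R-\gamma\|x-a\|^2I_\kappa\big)+O(\|x-a\|^3).
$$

Splitting off the restriction to $\zeta=0$ gives

$$
R-\gamma\|x-a\|^2I_\kappa=Q_\gamma(z)+\sum_{i=1}^{m-j}\zeta_iC_i(x)+O(\|x-a\|^3).
$$

Here $Q_\gamma$ is homogeneous quadratic, and the $C_i$ are symmetric polynomial matrices with $C_i(a)=\partial R/\partial\zeta_i(0)$. If $j=0$, then $Q_\gamma=0$. If $j>0$, then (N1) makes $Q_\gamma$ a positive definite scalar form for small $\gamma$. In both cases it is SOS. A polynomial in $x$ that is $O(\|x-a\|^3)$ belongs to $\mathfrak m_a^3$, and therefore

$$
H-\gamma\|x-a\|^2I\equiv T^TT+\operatorname{diag}\Big(0,\ Q_\gamma(z)+\sum_i\zeta_iC_i\Big)\pmod{\mathfrak m_a^3}.
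$$

The last sum is the reason for the lift. By (6), on $\mathcal Y$ we have

$$
\sum_i\zeta_iC_i=s_j^2W,\qquad W:=\sum_i(w_j')_iC_i(x)+(1-\|w_j\|^2)I_\kappa .
$$

By (7), at a point of $\mathcal Y$ with $x=a$ the matrix $W$ equals either $I_\kappa$ or $D_\zeta R(0)[\omega']$ for some $\omega\in N_a$. It is thus positive definite there, by (N2). Lemmas 2 and 1 show that $W+\lambda\|x-a\|^2I_\kappa$ is SOS on $\mathcal Y$ for large $\lambda$.

Since $h_j(a)=0$, we have $s_j^2=h_j^Tw_j\in\mathfrak m_a$, and so $s_j^2\|x-a\|^2\in\mathfrak m_a^3$. This proves (11) with

$$
H_a=T^TT+\operatorname{diag}\big(0,\ Q_\gamma(z)+s_j^2(W+\lambda\|x-a\|^2I_\kappa)\big).
$$

Now let $f$ be the Kronecker product of the vectors $x-a$ over all contact points $a$. Its entries generate $J=\prod_a\mathfrak m_a$, and $\|f\|^2\equiv\beta_a\|x-a\|^2\pmod{\mathfrak m_a^3}$ with constants $\beta_a>0$. Fix a small $\gamma>0$, and choose $H_a$ as in (11) with $\gamma\beta_a$ in place of $\gamma$.

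The ideals $\mathfrak m_a^3$ are pairwise comaximal. Their intersection is therefore $J^3$, and there are polynomials $\chi_a$ congruent to $1$ modulo $\mathfrak m_a^3$ and to $0$ modulo the other ideals. With $H_0=\sum_a\chi_a^2H_a$, all hypotheses of Lemma 4 are met. ∎

## 4. Proof of Theorem 1

We show that Theorem 3 applies at the optimal solution of a generic program. The dimension count is in the spirit of the generic optimality results of [3, 6].

### 4.1. The exceptional set

For $\theta=(E,y)\in\mathcal V_d\times\mathbb R^n$ write $H_\theta=F(\cdot,y)+E$. Set

$$
\mathcal K=\{\theta:\ H_\theta\succcurlyeq0\text{ on }\mathcal G\},\qquad \mu=\dim\mathcal V_d+n.
$$

A *contact pair* of $\theta\in\mathcal K$ consists of a point $a\in\mathcal G$ and a unit vector $v\in\ker H_\theta(a)$. It defines the linear functional

$$
(\dot E,\dot y)\mapsto v^T\Big(\dot E(a)+\sum_i\dot y_iF_i(a)\Big)v \tag{12}
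$$

on $\mathcal V_d\times\mathbb R^n$. Let $\mathcal L_\theta$ be the span of these functionals over all contact pairs. Let $\mathcal L_\theta'\subset\mathbb R^n$ be the span of the corresponding vectors $(v^TF_i(a)v)_{i=1}^n$. Clearly $\dim\mathcal L_\theta'\le\min\{n,\dim\mathcal L_\theta\}$.

All these objects are semi-algebraic in $\theta$. Where the number of contact points is a fixed integer, their lexicographic ordering makes them semi-algebraic functions of $\theta$. By $C^1$ cell decomposition [5, Chapter 7], we can partition $\mathcal K$ into finitely many semi-algebraic $C^1$ submanifolds $\mathcal C$ with the following properties.

- The dimension of $\mathcal L_\theta'$ is a constant $\nu(\mathcal C)$ on $\mathcal C$.
- Either every $\theta\in\mathcal C$ has more than $n$ contact points, or the contact points are given by $C^1$ maps $a_1(\theta),\dots,a_r(\theta)$ with $r\le n$.
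- In the latter case, the rank of $H_\theta(a_i(\theta))$ and the index $j$ with $a_i(\theta)\in\mathcal G_j$ are constant on $\mathcal C$ for each $i$.

Call $\mathcal C$ *thin* if $\dim\mathcal C+\nu(\mathcal C)<\mu$. The semi-algebraic set

$$
\mathcal B_{\mathcal C}=\{(E,c):\ (E,y)\in\mathcal C\text{ and }c\in\mathcal L'_{(E,y)}\text{ for some }y\}
$$

has dimension at most $\dim\mathcal C+\nu(\mathcal C)$. For thin cells this is less than $\mu$.

Next, let $\mathcal B_0$ be the semi-algebraic set of all $(E,c)$ for which

$$
\inf\{c^Ty:\ (E,y)\in\mathcal K\} \tag{13}
$$

is finite but not attained. For fixed $E$, the vectors $c$ for which (13) is finite form a convex set. If $c$ lies in its interior, then all costs $c\pm\delta e_i$ with small $\delta>0$ are bounded below. The sublevel sets in (13) are then compact, and the infimum is attained. Each section of $\mathcal B_0$ thus lies in the boundary of a convex set, and $\dim\mathcal B_0<\mu$.

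We define $\mathcal N$ as the Zariski closure of the union of $\mathcal B_0$ and all $\mathcal B_{\mathcal C}$ with $\mathcal C$ thin. It is a proper algebraic subset of $\mathcal V_d\times\mathbb R^n$.

### 4.2. The cell of an optimal solution

Let $(E,c)\notin\mathcal N$. If $v_{\rm opt}=+\infty$, then $u_k=+\infty$ as well. Assume therefore that $v_{\rm opt}$ is finite, and choose $\bar y$ with $H_{(E,\bar y)}\succ0$ on $\mathcal G$. Convex combinations with $\bar y$ show that $v_{\rm opt}$ equals (13). Since $(E,c)\notin\mathcal B_0$, there is a minimizer $y^*$ of (13). Write $\theta=(E,y^*)$ and $H=H_\theta$.

We claim that $c\in\mathcal L_\theta'$. Otherwise there is a vector $q_0\perp\mathcal L_\theta'$ with $c^Tq_0<0$. For small $\delta>0$, the vector $q=q_0+\delta(\bar y-y^*)$ still satisfies $c^Tq<0$. At every contact pair,

$$
v^T\Big(\sum_{i=1}^nq_iF_i(a)\Big)v=\delta\,v^TH_{(E,\bar y)}(a)v>0.
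$$

By Lemma 2, $y^*+q/\lambda$ is feasible for large $\lambda$. This contradicts optimality.

Consequently, the cell $\mathcal C$ that contains $\theta$ is not thin. For each contact pair, the affine function $\tilde\theta\mapsto v^TH_{\tilde\theta}(a)v$ is non-negative on $\mathcal C$ and vanishes at $\theta$. Its derivative (12) therefore annihilates the tangent space $T_\theta\mathcal C$. We obtain

$$
\mu\le\dim\mathcal C+\dim\mathcal L_\theta'\le\dim\mathcal C+\dim\mathcal L_\theta\le\mu,
$$

and hence

$$
T_\theta\mathcal C=\mathcal L_\theta^\perp,\qquad\dim\mathcal L_\theta\le n. \tag{14}
$$

Any $n+1$ distinct points admit Lagrange polynomials of degree at most $n\le d$. So $n+1$ distinct contact points would give $n+1$ independent functionals (12). By (14), $H$ has at most $n$ contact points.

### 4.3. Nondegeneracy of the contact points

Fix a contact point $a=a_i(\theta)\in\mathcal G_j$ and use the notation of Section 3.2. Choose a polynomial $\chi$ of degree at most $n-1$ that equals $1$ at $a$ and vanishes at the other contact points. For any linear map $\Gamma$ from $\mathbb R^m$ to the symmetric $\kappa\times\kappa$ matrices, put

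$$
\dot E(x)=\chi(x)\operatorname{diag}(0,\Gamma(x-a))\in\mathcal V_d .
$$

This matrix vanishes at all contact points. By (14), there is a $C^1$ curve $\theta_\tau$ in $\mathcal C$, defined for $\tau$ near $0$, with $\theta_0=\theta$ and velocity $(\dot E,0)$ at $\tau=0$.

Let $R_\tau$ be the Schur complement of $H_{\theta_\tau}$ with respect to the fixed partition (9). Its derivative at $\tau=0$ is

$$
\dot R=\begin{pmatrix}-H_{11}^{-1}H_{12}\\I\end{pmatrix}^T\dot E\begin{pmatrix}-H_{11}^{-1}H_{12}\\I\end{pmatrix}=\chi(x)\,\Gamma(x-a).
$$

Thus $D_z\dot R(0)$ and $D_\zeta\dot R(0)$ can be prescribed arbitrarily through the choice of $\Gamma$.

*Condition (N1).* The point $a_i(\theta_\tau)$ remains in $\mathcal G_j$, so it has coordinates $(z_\tau,0)$. The kernel of $H_{\theta_\tau}$ at this point still has dimension $\kappa$, which means that $R_\tau(z_\tau,0)=0$. By (S2), $R_\tau(z,0)\succcurlyeq0$ for all small $z$ and $\tau$. Hence $D_zR_\tau(z_\tau,0)=0$. Differentiation at $\tau=0$ yields

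$$
D_z^2R(0)[\dot z,\,\cdot\,]=-D_z\dot R(0). \tag{15}
$$

The right-hand side ranges over a space of dimension $j\kappa(\kappa+1)/2$, whereas $\dot z\in\mathbb R^j$. If $j>0$, this forces $\kappa=1$ and makes $D_z^2R(0)$ invertible. This Hessian is positive semi-definite, and so it is positive definite. This proves (N1).

Equation (15) also shows that $\dot z$ takes every value in $\mathbb R^j$, and that $\dot z=0$ whenever $D_z\dot R(0)=0$. In particular, the map $\tilde\theta\mapsto z(a_i(\tilde\theta))$ on $\mathcal C$ is a submersion at $\theta$. These statements are trivially true if $j=0$.

*Condition (N2).* Let $\omega\in N_a$. By (8), we can choose $\Gamma$ with

$$
D_z\dot R(0)=0,\qquad D_\zeta\dot R(0)[\omega']=I_\kappa .
$$

Then $(\dot E,0)$ is tangent to the fiber of the submersion. We choose the curve $\theta_\tau$ inside this fiber, so that $a_i(\theta_\tau)=a$. For all small $\tau$ we now have $R_\tau(0)=0$ and $D_zR_\tau(0)=0$.

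Take a sequence $x_\nu$ for $\omega$ as in (S3). For fixed small $\tau$ and large $\nu$, the value of $R_\tau$ at $x_\nu$ is positive semi-definite, and it equals

$$
D_\zeta R_\tau(0)[\zeta(x_\nu)]+O(\|x_\nu-a\|^2).
$$

Divide by $\|h_j(x_\nu)\|$ and let $\nu\to\infty$. The error term disappears by (S3), which leaves

$$
0\preccurlyeq D_\zeta R_\tau(0)[\omega']=D_\zeta R(0)[\omega']+\tau I_\kappa+o(\tau).
$$

A small negative $\tau$ gives $D_\zeta R(0)[\omega']\succ0$. This proves (N2).

### 4.4. Exactness

By Theorem 3, $H=F(\cdot,y^*)+E$ is SOS on $\mathcal Y$. By Lemma 1, so is $F(\cdot,\bar y)+E-\epsilon I$ for some $\epsilon>0$. Let $k$ bound the degrees of the factors in both representations. For $0<\tau\le1$, the point $(1-\tau)y^*+\tau\bar y$ is then feasible in (4) for the data $F+E$, with margin $\tau\epsilon$. Letting $\tau\to0$ gives $u_k\le c^Ty^*=v_{\rm opt}$. The reverse inequality always holds. ∎

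## 5. Unbounded uncertainty sets

We prove Corollary 1. Let $\mathcal V_d'$ be the space of symmetric $p\times p$ polynomial matrices of degree at most $d$ on the ambient space of $\mathcal G'$. Theorem 1, applied to $\mathcal G'$ and to $F'$ from (5), provides an exceptional set $\mathcal N'\subset\mathcal V_d'\times\mathbb R^n$.

The linear map $(E',c)\mapsto(\|\hat x\|^{2d}E'(\iota(x)),c)$ is onto $\mathcal V_{2d}\times\mathbb R^n$. Choose an affine right inverse whose image contains a point outside $\mathcal N'$. The preimage of $\mathcal N'$ under this right inverse is a proper algebraic set, which we exclude. We also exclude all $(E,c)$ with $E$ in the Zariski closure of the boundary of

$$
\mathcal E=\{E\in\mathcal V_{2d}:\ F(\cdot,y)+E\succcurlyeq0\text{ on }\mathcal G\text{ for some }y\}.
$$

Since $\mathcal E$ is semi-algebraic, these pairs form a proper algebraic set too.

Let $(E,c)$ be one of the remaining pairs, and let $(E',c)$ be its image under the right inverse. We may again assume that $v_{\rm opt}(F+E,c)$ is finite. Then $E$ belongs to $\mathcal E$, and hence to its interior. Thus there are $\epsilon>0$ and $\bar y$ with

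$$
F(x,\bar y)+E(x)\succcurlyeq\epsilon\|\hat x\|^{2d}I\quad\text{on }\mathcal G .
$$

The point $\bar y$ is therefore strictly feasible both for $F+E$ on $\mathcal G$ and for $F'+E'$ on $\mathcal G'$. Each of the two programs consequently has the same value as its non-strict version. The two non-strict versions have the same feasible set, because $\iota(\mathcal G)$ is dense in $\mathcal G'$. The values agree, and Theorem 1 finishes the proof. ∎

## 6. An example in which the lift is necessary

We now prove Theorem 2. Let $\psi(\xi)\in\mathbb R^{28}$ list the monomials of degree six in $\xi\in\mathbb R^3$, and put

$$
\mathcal G_*=\{\psi(\xi):\ \|\xi\|\le1\}.
$$

The real points of the affine cone over this Veronese surface are the vectors $\pm\psi(\xi)$. Hence $\mathcal G_*$ is described by the equations of that cone together with $0\le\ell(x)\le1$, where $\ell$ is the linear form with $\ell(\psi(\xi))=\|\xi\|^6$. So $\mathcal G_*$ has the form (2). It spans $\mathbb R^{28}$ and contains the segment from $0$ to each of its points.

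The linear forms that are non-negative on $\mathcal G_*$ make up the cone $\mathcal P$ of non-negative ternary sextics. We use two published facts. The cone $\mathcal P$ is not a projection of a spectrahedron (Scheiderer [23]). The closure of a projection of a spectrahedron is again such a projection (Gouveia and Netzer [7]).

Let $G$ be any description of $\mathcal G_*$, and consider the cone of linear forms

$$
\mathcal D=\{x\mapsto-\langle W,DG(0)[x]\rangle:\ W\succcurlyeq0,\ G(0)W=0\}.
$$

It is a projection of a spectrahedron. It is contained in $\mathcal P$, because $-\langle W,G(x)\rangle$ is non-negative on $\mathcal G_*$ and vanishes at $0$. By the two facts, $\operatorname{cl}\mathcal D\ne\mathcal P$. We can thus choose $f_0$ in the interior of $\mathcal P$ and outside $\operatorname{cl}\mathcal D$.

There is $\gamma>0$ with $f_0(x)\ge2\gamma\|x\|$ on $\mathcal G_*$. Every polynomial $f$ of degree at most $d$ that is sufficiently close to $f_0$ then satisfies

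$$
f(x)-f(0)\ge\gamma\|x\|\ \text{ on }\mathcal G_*,\qquad Df(0)\notin\mathcal D. \tag{16}
$$

For $F=y+f$ and $c>0$, the optimal value is $-cf(0)$.

Suppose that (3) is exact at order $k$. Let $b(x)$ list the monomials of degree at most $k$, and put $\Omega(x)=\operatorname{diag}(1,-G(x))\otimes b(x)b(x)^T$. This matrix is positive semi-definite on $\mathcal G_*$. Exactness gives numbers $\delta_\nu\to0$ and matrices $Z_\nu\succcurlyeq0$ with

$$
f(x)-f(0)+\delta_\nu=\langle Z_\nu,\Omega(x)\rangle .
$$

Choose a finite sum $B=\sum_i\Omega(x_i)$, with $x_i\in\mathcal G_*$, of the largest possible rank. The range of $B$ contains that of $\Omega(x)$ for every $x\in\mathcal G_*$. Compressing $Z_\nu$ to this range therefore preserves the identity on $\mathcal G_*$. The compressed matrices are bounded, because $\langle Z_\nu,B\rangle$ is bounded. A limit point yields an SOS polynomial $\sigma$ and polynomial vectors $U_i$ with

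$$
f-f(0)=\sigma-\sum_iU_i^TGU_i\quad\text{on }\mathcal G_*. \tag{17}
$$

Evaluation at $0$ gives $\sigma(0)=0$, hence $D\sigma(0)=0$, and also $G(0)U_i(0)=0$. Put $W=\sum_iU_i(0)U_i(0)^T$. Differentiating (17) at $0$ along segments in $\mathcal G_*$, we obtain $Df(0)[x]=-\langle W,DG(0)[x]\rangle$ for all $x\in\mathcal G_*$, and thus for all $x\in\mathbb R^{28}$. This means that $Df(0)\in\mathcal D$, contrary to (16). ∎

*Remark 3.* The effect of a lift can be seen directly here. Parameterize $\mathcal G_*$ by $x=s^2\psi(\omega)$ with $\|\omega\|=1$ and $s^2+t^2=1$, and adjoin a coordinate that places this set on a sphere. For $f$ as in (16), we have $f(x)-f(0)=s^2g(s,\omega)$ with a polynomial $g$ that satisfies $g\ge\gamma\|\psi(\omega)\|>0$ on the lift. By Lemma 1, $f-f(0)$ is SOS there.

## 7. Conclusions

Every compact semi-algebraic uncertainty set admits one lift on which the Scherer–Hol relaxations are exact at a finite order, for generic costs and generic perturbations of degree $d\ge n$, unless the program is unbounded below. No regularity of the set is needed, and the size of the robust LMI is arbitrary. After compactification, the same holds for unbounded sets if the perturbations have degree $2d\ge\max\{2n,\deg_xF\}$. In general, no polynomial matrix inequality description in the original variables can take the place of the lift. We have made no claim for perturbations of lower degree, and we have not obtained bounds on the complexity of the lift or on the order of exactness.

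## A. Proof of Lemma 3

We use the following fact. If $\Sigma\subset\mathbb R^j\times\mathbb R^l$ is semi-algebraic, then

$$
(\operatorname{cl}\Sigma)_z=\operatorname{cl}(\Sigma_z) \tag{18}
$$

for all $z\in\mathbb R^j$ outside a semi-algebraic set of dimension less than $j$. Here the subscript denotes the fiber over $z$. Indeed, by Hardt's theorem [2, Theorem 9.3.2], the projection onto $\mathbb R^j$ is trivial, compatibly with $\Sigma$, over each piece of a finite semi-algebraic partition. Equation (18) holds over the interior of each piece.

Start with $V_m=\mathbb R^m$ and $h_m=0$. Suppose that $V_j$ has been constructed with $\dim V_j\le j$, and choose generators $h_j$ of its vanishing ideal. If $\dim V_j<j$, put $V_{j-1}=V_j$, so that $\mathcal G_j$ is empty. Otherwise we discard three semi-algebraic subsets of $V_j$, each of dimension less than $j$.

The first consists of the points that are not nonsingular in dimension $j$. All other points satisfy (S1); see [2, Section 3.3].

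The second is $\operatorname{cl}(A)\setminus A$ for $A=V_j\setminus\mathcal G$. Its dimension is less than $j$ by [2, Proposition 2.8.13]. All points of $\mathcal G\cap V_j$ outside this set satisfy (S2).

For the third, put

$$
\Sigma=\{(x,h_j(x)/\|h_j(x)\|):\ x\in\mathcal G\setminus V_j\}.
$$

For each coordinate projection $\rho:\mathbb R^m\to\mathbb R^j$, let $B_\rho\subset\mathbb R^j$ be the exceptional set in (18), with fibers taken with respect to $\rho(x)$. Let $O_\rho$ be the set of nonsingular points of $V_j$ at which $\rho|_{V_j}$ is a local diffeomorphism. These finitely many sets cover the nonsingular points. Since $\rho$ has finite fibers on $O_\rho$, each set $O_\rho\cap\rho^{-1}(B_\rho)$ has dimension less than $j$. We discard their union.

Let $a\in\mathcal G\cap V_j$ be a remaining point, choose $\rho$ with $a\in O_\rho$, and let $\omega\in N_a$. Then $(a,\omega)\in\operatorname{cl}\Sigma$. By (18), $\omega$ is obtained along a sequence with $\rho(x_\nu)=\rho(a)$. The tangent space of $V_j$ at $a$ is $\ker Dh_j(a)$, so $Dh_j(a)$ is injective on $\ker\rho$. It follows that $\|x_\nu-a\|=O(\|h_j(x_\nu)\|)$, which is (S3).

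Finally, let $V_{j-1}$ be the Zariski closure of the discarded points. It is contained in $V_j$ and has dimension less than $j$. The induction ends with $V_{-1}=\emptyset$. ∎
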